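# A SHORT PROOF THAT THE BASIS PURSUIT PARETO CURVE IS CONTINUOUSLY DIFFERENTIABLE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Pareto curve of basis pursuit records the smallest two-norm of a residual $b-Ax$ that is attainable under a bound on the one-norm of $x$. For nonzero $b$ in the range of $A$, van den Berg and Friedlander proved that this curve is convex, that between its two intercepts it is strictly decreasing and continuously differentiable, and that its slope there is the negative of a dual variable. We give an elementary proof of their theorem. The left and right difference quotients of the curve are trapped between the values given by two feasible points. This one chain of inequalities yields the derivative, the tightness of the constraint, and the dual solution, with no use of subgradients, conjugate functions, or multiplier theorems. The proof applies to any norm on $x$, and to any norm on the residual that is differentiable away from the origin.

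**Key words.** basis pursuit, Lasso, Pareto curve, value function, duality, one-norm regularization

**AMS subject classifications.** 49M29, 90C25, 90C31

## 1. Basis pursuit denoise

Let $A$ be a real $m$-by-$n$ matrix and $b$ an $m$-vector. To promote sparsity among the solutions of $Ax=b$, Chen, Donoho, and Saunders [7] proposed the basis pursuit problem

$$
\text{(BP)}\qquad \underset{x}{\text{minimize}}\quad \|x\|_1\quad\text{subject to}\quad Ax=b.
$$

When $b$ is noisy, a misfit of size $\sigma$ is tolerated, which leads to

$$
(\text{BP}_\sigma)\qquad \underset{x}{\text{minimize}}\quad \|x\|_1\quad\text{subject to}\quad \|Ax-b\|_2\le\sigma .
$$

### 1.1. One-norm regularization

Exchanging the objective and the constraint gives the Lasso problem [13],

$$
(\text{LS}_\tau)\qquad \underset{x}{\text{minimize}}\quad \|Ax-b\|_2\quad\text{subject to}\quad \|x\|_1\le\tau .
$$

For each $\tau\ge0$ its feasible set is nonempty and compact, so a solution exists. Let $x_\tau$ be any solution, and put

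$$
r_\tau:=b-Ax_\tau,\qquad \phi(\tau):=\|r_\tau\|_2 .
$$

The graph of $\phi$ is the Pareto curve. The SPGL1 algorithm of van den Berg and Friedlander [3] solves $(\text{BP}_\sigma)$ by applying Newton's method to the equation $\phi(\tau)=\sigma$. It rests on their theorem [3, Theorem 2.1], which shows that $\phi$ has a continuous and easily computed derivative on the interval of interest. Our purpose is to prove that theorem from first principles.

### 1.2. Approach

Suppose that the residual $r_\tau$ is nonzero, and let $\lambda$ be the largest absolute inner product of a column of $A$ with $r_\tau/\|r_\tau\|_2$. We make two moves from $x_\tau$.

*Lowering the bound.* Shrinking $x_\tau$ toward the origin increases the misfit at a rate of at most $\lambda$ per unit of $\tau$.

*Raising the bound.* Spending the extra allowance on the best column decreases the misfit at the rate $\lambda$.

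On a convex curve, the loss from a step to the left is at least the gain from an equal step to the right. Both rates must therefore equal $\lambda$, and the curve has no corner. The same equality shows that the constraint is tight and that the duality gap is zero. Section 2 carries out this argument.

### 1.3. Assumption

We work under the hypothesis of [3], with no condition on the rank of $A$ or on the uniqueness of $x_\tau$.

**Assumption 1.1.** *The system $Ax=b$ has a solution, and $b$ is nonzero.*

Thus (BP) attains an optimal value $\tau_{\rm BP}>0$, and $\phi(\tau)>0$ exactly when $\tau<\tau_{\rm BP}$.

### 1.4. Related work

*Duality.* The proof in [3] derives a Lagrange dual by means of conjugate functions, and shows that the residual, and hence the multiplier, is unique. It then invokes two general theorems: multipliers give subgradients of the value function [5, Proposition 6.5.8], and a convex function with a unique subgradient is differentiable [12, Theorem 25.1]. Tightness of the constraint comes from the complementarity condition. The result is extended to gauges in [4]. Aravkin, Burke, and Friedlander [1] use conjugate duality to treat general convex misfits and regularizers. Our proof uses none of this theory. Part (a), which is standard, is the argument of [3] without its indicator functions.

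*Distance functions.* If $K$ is the image under $A$ of the unit one-norm ball, then $\phi(\tau)=\tau\operatorname{dist}(b/\tau,K)$ for $\tau>0$. One can therefore appeal to Moreau's theorem on the differentiability of the squared distance to a convex set [9]. Pathak and Zhivotovskiy [11, Lemma 2.2] differentiate a related function of a rescaled convex set by an envelope theorem. These routes leave differentiability to a general result, and they still need the optimality condition for the projection to identify the slope with a dual norm.

*Envelope arguments.* The idea of combining convexity with a smooth bound obtained from feasible points is that of Benveniste and Scheinkman [2], and it is the closest antecedent of our proof. An elementary version is given by Milgrom and Segal [8, Corollary 3]; see also Oyama [10]. Bounding one-sided derivatives along feasible paths is also standard in sensitivity analysis [6]. Our contribution is the choice of a different path on each side of $\tau$. A single smooth path would give differentiability but leave the multiplier to be found. With two paths, the comparison also proves the optimality conditions. We have not seen this argument given for the Pareto curve.

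## 2. The Pareto curve

### 2.1. The dual subproblem

The theorem refers to the dual of $(\text{LS}_\tau)$, which is

$$
\underset{y,\lambda}{\text{maximize}}\quad b^Ty-\tau\lambda\quad\text{subject to}\quad \|y\|_2\le1,\quad \|A^Ty\|_\infty\le\lambda. \tag{2.1}
$$

All that we need about this problem is the identity

$$
\phi(\tau)-(b^Ty-\tau\lambda)=\big(\|r_\tau\|_2-y^Tr_\tau\big)+\big(\tau\lambda-y^TAx_\tau\big), \tag{2.2}
$$

which follows from $b=r_\tau+Ax_\tau$. When $(y,\lambda)$ is feasible for (2.1), both terms on the right are nonnegative by Hölder's inequality.

### 2.2. Convexity and differentiability of the Pareto curve

**Theorem 2.1** (van den Berg and Friedlander [3]). *Under Assumption 1.1, the following hold for every choice of the solutions $x_\tau$.*

(a) *On $[0,\infty)$, $\phi$ is nonincreasing and convex.*

(b) *On $(0,\tau_{\rm BP})$, $\phi$ has the continuous derivative $\phi'(\tau)=-\lambda_\tau$, where*

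$$
y_\tau:=r_\tau/\|r_\tau\|_2,\qquad \lambda_\tau:=\|A^Ty_\tau\|_\infty .
$$

*For these $\tau$, the pair $(y_\tau,\lambda_\tau)$ is the unique solution of (2.1), and its objective value is $\phi(\tau)$.*

(c) *On $[0,\tau_{\rm BP}]$, $\phi$ decreases strictly and $\|x_\tau\|_1=\tau$.*

*Proof.* (a) Raising $\tau$ relaxes the constraint, so $\phi$ is nonincreasing. For $s,t\ge0$ and $\beta\in[0,1]$, the point $\beta x_s+(1-\beta)x_t$ has one-norm at most $\beta s+(1-\beta)t$. Hence

$$
\phi(\beta s+(1-\beta)t)\le\|\beta r_s+(1-\beta)r_t\|_2\le\beta\phi(s)+(1-\beta)\phi(t).
$$

(b) Fix $\tau\in(0,\tau_{\rm BP})$, and drop the subscript from $x_\tau$, $r_\tau$, $y_\tau$, and $\lambda_\tau$. Choose $u$ with $\|u\|_1=1$ and $y^TAu=\lambda$; a signed coordinate vector will do. For $0<h<\tau$, the point $x-hx/\tau$ is feasible for $(\text{LS}_{\tau-h})$, and $x+hu$ is feasible for $(\text{LS}_{\tau+h})$. These two facts give the outer inequalities, and convexity gives the middle one, in

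$$
\frac{\|r\|_2-\|r+hAx/\tau\|_2}{h}
\le\frac{\phi(\tau)-\phi(\tau-h)}{h}
\le\frac{\phi(\tau+h)-\phi(\tau)}{h}
\le\frac{\|r-hAu\|_2-\|r\|_2}{h}. \tag{2.3}
$$

The two-norm has gradient $y$ at $r\ne0$. As $h\downarrow0$, the left end of (2.3) therefore tends to $-y^TAx/\tau$, and the right end tends to $-\lambda$. Comparing these limits, and then using Hölder's inequality, we get

$$
\tau\lambda\le y^TAx\le\lambda\|x\|_1\le\tau\lambda, \tag{2.4}
$$

so equality holds throughout. Both ends of (2.3) thus tend to $-\lambda$, which proves that $\phi'(\tau)=-\lambda$. The derivative is continuous because it is monotone, by (a), and a derivative has no jumps (Darboux's theorem).

The pair $(y,\lambda)$ is feasible for (2.1), and by (2.4) it makes both terms on the right of (2.2) vanish. It is therefore optimal, with value $\phi(\tau)$. Any optimal pair $(\hat y,\hat\lambda)$ must also make both terms vanish. The first then forces $\hat y=y$, and the second gives $\tau\hat\lambda=y^TAx=\tau\lambda$.

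(c) Let $\tau\in(0,\tau_{\rm BP})$. Since $r_\tau\in\operatorname{range}(A)$ and $y_\tau^Tr_\tau>0$, we have $A^Ty_\tau\ne0$, that is, $\lambda_\tau>0$. Equality in (2.4) now gives $\|x_\tau\|_1=\tau$. The same holds at the endpoints, because $x_0=0$ and $x_{\tau_{\rm BP}}$ is feasible for (BP). Finally, $\phi$ is nonincreasing and has a negative derivative on $(0,\tau_{\rm BP})$, so it decreases strictly on $[0,\tau_{\rm BP}]$. ∎

### 2.3. Generic regularization

Let $\rho$ and $\kappa$ be norms on $\mathbb R^m$ and $\mathbb R^n$, with dual norms $\rho_*$ and $\kappa_*$. Consider

$$
\theta(\tau):=\min_x\{\rho(b-Ax)\mid \kappa(x)\le\tau\},\qquad \tau_{\rm BP}:=\min_x\{\kappa(x)\mid Ax=b\}.
$$

The constraints of the dual problem (2.1) become $\rho_*(y)\le1$ and $\kappa_*(A^Ty)\le\lambda$.

**Corollary 2.2.** *Suppose that Assumption 1.1 holds and that $\rho$ is differentiable away from the origin. Then Theorem 2.1 remains true with $\theta$ in place of $\phi$, with $\kappa$ in place of the one-norm, and with*

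$$
y_\tau:=\nabla\rho(r_\tau),\qquad \lambda_\tau:=\kappa_*(A^Ty_\tau).
$$

*Proof.* The argument above used only that the one-norm is a norm. In particular, the vector $u$ exists by the definition of $\kappa_*$ and the compactness of the unit sphere.

For the two-norm it used one further fact: the gradient $y$ at $r\neq0$ is the only vector with $\rho_*(y)\le1$ and $y^Tr=\rho(r)$. This holds for $\rho$ as well. For every $z$,

$$
y^Tz=\lim_{h\downarrow0}\frac{\rho(r+hz)-\rho(r)}{h}\le\rho(z),
$$

with equality at $z=r$, so $y$ has both properties. If $\hat y$ also has them, then $\rho(z)-\hat y^Tz$ is minimized at $z=r$, and so $\hat y=\nabla\rho(r)$. ∎

The corollary covers $\kappa=\|\cdot\|_p$ and $\rho=\|\cdot\|_s$ for $1\le p\le\infty$ and $1<s<\infty$. It also covers complex basis pursuit, since the complex one-norm is a norm on $\mathbb C^n\cong\mathbb R^{2n}$.

The hypothesis on $\rho$ cannot be dropped. Although [3, Corollary 2.2] includes $s=1$ and $s=\infty$, differentiability can fail in both cases. Take $p=1$.

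- For $s=1$, $A=\operatorname{diag}(2,1)$, and $b=(1,1)$, we have $\theta(\tau)=\max\{2-2\tau,\ \tfrac32-\tau\}$ on $[0,\tau_{\rm BP}]=[0,\tfrac32]$. There is a corner at $\tau=\tfrac12$.
- For $s=\infty$, $A=I$, and $b=(2,1)$, we have $\theta(\tau)=\max\{2-\tau,\ \tfrac12(3-\tau)\}$ on $[0,\tau_{\rm BP}]=[0,3]$. There is a corner at $\tau=1$.

## 3. Looking ahead

The two test points in (2.3) are feasible because the regularizer is positively homogeneous and subadditive. For a general convex regularizer, as in [1], other paths would be needed. It would be interesting to know for which regularizers an equally explicit pair of paths determines the multiplier.
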